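\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Inv}{\texttt{Invalid}}
\newcommand{\Abs}{\texttt{Abstain}}
\newcommand{\defn}[1]{\medskip\noindent\textbf{Definition} (\textit{#1}).}

\title{Common Knowledge Oracles with Stakes\\ Above the Value of the Reporting Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Williams and Peterson showed that honest reporting is one equilibrium of a token-based oracle when the reporters' total gain from a lie is below half the value $V$ of the reporting pool. We strengthen this result in their stage game, with fixed token prices, using sealed ballots and public randomness. Fix $0<\alpha<1/2$ and $0<\eta\le1/2$, and suppose that no reporter holds more than a fraction $\alpha$ of the tokens. For any bound $J\ge V$ on an individual's gain, we construct an oracle, with ballots of length logarithmic in $J/V$, whose only correlated equilibrium is honest reporting. For valid queries, and reporters who value all false outcomes equally, play with total regret $\varepsilon$ returns a false outcome with probability $O_{\alpha,\eta}(\varepsilon J/V^2)$. This rate is optimal up to a constant factor among finite oracles whose only penalty is the removal of tokens. A second oracle handles all queries and arbitrary preferences over outcomes, with a weaker polynomial bound. Whatever the distribution of tokens, both oracles resist every coalition when the total gain is below $(1-\eta)(1-\alpha)V$.
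\end{abstract}

\section{Introduction}

\subsection{Background}

A smart contract that settles a bet must be told what happened, and the people who tell it may have money riding on the answer. Williams and Peterson~\cite{WP} deter them with the fork used in Augur~\cite{Augur}. Reporters vote with tokens, the tokens are sorted by vote, and later users keep paying fees only to the tokens that told the truth. Let $V$ be the value that would be lost if every token were removed, and let $I$ be the reporters' total gain from a lie. Their main theorem says that under the \emph{economic soundness condition} $I<V/2$, honest play is an equilibrium of the plurality oracle $\mathcal A_0$. They also show that no coalition then profits from a lie.

They point out the limits of this theorem. The game has other equilibria, and they ask for a variant that has only one, and for a mechanism with dominant strategies. Moreover, third parties can raise $I$ without raising $V$ by settling their own bets on the oracle's answers. They conjecture that no public oracle escapes this \emph{parasite problem}.

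The later stake-backed designs that we know of also rely on a soundness condition. Liu et al.~\cite{Liu} admit a market only if the slashable stake covers the gain from manipulation, and they use a trusted second tier of review. Alerting protocols make the cost of bribery quadratic in the number of nodes, provided that alerts can be adjudicated~\cite{Chainlink,Alert}. The Augur Lituus proposal~\cite{Lituus}, as we recall it, raises the cost of an attack by a constant factor by auctioning tokens to outside bidders. Matsushima and Noda~\cite{MN} obtain a unique equilibrium from the presence of agents with a taste for honesty.

The closest ideas come from implementation theory. Abreu and Matsushima~\cite{AM92,AM94} split a decision into many rounds and fine whoever lies first. Their method lets small fines outweigh large bounded stakes (see also~\cite{BCS}), and the credit for that principle is theirs. It uses identified agents and a number of rounds proportional to the stakes. It also rests on a long chain of exact best responses, which Glazer and Rosenthal~\cite{GR} questioned. This leaves a quantitative question: when the stakes dwarf the available penalties, how far from equilibrium can an oracle force a lie to be?

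\subsection{Our Approach}

We answer this question up to a constant factor for the payoffs of~\cite{WP}. If each reporter gains at most $J\ge V$ from a lie, and holdings are bounded away from one half, the answer is $\Theta(V^2/J)$.

The oracle $\B_1$ draws liars into undercutting one another, and it ignores liars who spread out to avoid being undercut. Honest play is its only correlated equilibrium, for stakes up to a bound that grows exponentially with the length of a ballot. Play that lies with constant probability forgoes gains of order $V^2/J$ (Theorem~\ref{th:main}). No finite token oracle improves on that order (Theorem~\ref{th:lower}).

The oracle $\B_2$ drops the assumption that a reporter values all false outcomes equally. It keeps uniqueness and short ballots, with a polynomial bound that we do not claim is sharp (Theorem~\ref{th:general}).

The same two oracles improve the cooperative threshold from $V/2$ to nearly $(1-\alpha)V$, where $\alpha$ is the largest share that they are designed to render powerless. They also make honesty dominant for small stakes (Theorem~\ref{th:coop}). Both thresholds are essentially optimal (Theorem~\ref{th:tight}). The oracles use no deposits or trusted reviewers, and they never learn who owns which token.

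\section{Definitions}

We follow the terminology of~\cite{WP}. A query has a finite outcome space $\Omega$ containing \Inv; we call the other outcomes \emph{proper}. The true outcome $\theta$ is common knowledge among the players and unknown to the contract. The query is \emph{valid} if $\theta$ is proper. The reporting pool has $N$ tokens, and reporter $j$ owns a nonempty set $R_j$ of them.

\defn{Finite token oracle} Each token casts a ballot from a finite set, which includes a designated \emph{plain} ballot for each outcome. From the ballots alone, and possibly at random, the oracle computes an output in $\Omega$ and a partition of the tokens into cells $C_\omega$, $\omega\in\Omega\cup\{\Abs\}$. It makes no payments apart from a fixed reporting fee. A ballot is \emph{honest} if it is the plain ballot for $\theta$, and \emph{honest play} is the profile in which all ballots are honest.

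\defn{Stakes} Reporter $j$ receives an extraneous benefit $I_j(\omega)\in\mathbb R$ when the output is $\omega$, where $I_j(\theta)=0$. The stakes are \emph{bounded by $J$} if $|I_j(\omega)-I_j(\omega')|\le J$ for all $j,\omega,\omega'$. They are \emph{uniform} if $I_j(\omega)$ equals one number $I_j\ge0$ for every false $\omega$, as in~\cite{WP}. This number may differ between reporters. The \emph{total stake} is $I=\max_\omega\sum_j\max\{I_j(\omega),0\}$.

\defn{Regret} Let $\mu$ be any distribution over ballot profiles. A \emph{deviation} for $j$ is a randomized rule that replaces her ballots, as a function of her own ballots only. Her regret is the largest expected gain from a deviation, and $\Reg(\mu)$ is the sum of the reporters' regrets. The \emph{correlated equilibria}~\cite{Aumann} are the distributions with $\Reg(\mu)=0$. They include all pure and mixed Nash equilibria.

\section{Assumptions}

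As in~\cite{WP}, players are risk neutral and we study one stage game with given token prices. The querier keeps the cell $C_\theta$ in the pool; we return to her incentives in Section~\ref{sec:querier}. Each removed token loses a fixed value $v>0$, written $p-p'$ in~\cite{WP}, and $V=Nv$. Apart from the fee, the payoff of reporter $j$ is therefore
\[
U_j=\mathbb E\big[I_j(\text{output})-v\,|R_j\setminus C_\theta|\big].
\]
We also assume that ballots are sealed until all are cast, and that the contract can then draw unbiased random numbers. A reporter may cast different ballots with different tokens. Binding agreements, including bribes, are considered only in Section~\ref{sec:coop}.

\section{An Oracle with a Single Ladder, $\B_1$}

\subsection{Motivation}

We offer each liar a chance to save her token while still withholding her vote from the truth. To take it, she names a level on a long ladder. Her chance improves when her level is below those of the other liars, while the lie weakens very slowly as the levels fall. The liars thus undercut one another until nothing is left of the lie. This is a finite relative of Maskin's integer game~\cite{Maskin} and of the unraveling in~\cite{AM92}.

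Liars could blunt this competition by scattering their levels, so that a small step overtakes nobody. The additional ingredient in $\B_1$ is that dissent counts only when it is tightly bunched.

\subsection{Construction}

The parameters are integers $0\le m<N/2$ and $L\ge2$, and a number $0<\eta\le1/2$. Put
\[
M=N-2m,\qquad c=\frac{\eta(m+1)M}{24N}\,v,\qquad
G(k)=\min\Big\{1,\max\Big\{0,\frac{k-m}{M}\Big\}\Big\}.
\]
If $m=\lfloor\alpha N\rfloor$, then $c\ge\eta\alpha(1-2\alpha)V/24$. For nonnegative integers with $k\le N$ and $\sum_i k_i\le N$,
\begin{equation}\label{eq:G}
G(k)+G(N-k)=1,\qquad G(k)\le\frac{k}{N-m},\qquad \sum_iG(k_i)\le G\Big(\sum_ik_i\Big).
\end{equation}
The first two facts are direct. The third is clear if at most one term is positive. Otherwise its left side is at most $(\sum_ik_i-2m)/M$, which is at most its right side.

A \emph{level} is a multiple of $u=L^{-2}$ in the interval $[-2,L]$. Let $x=(x_a)_{a\in D}$ assign levels to a set $D$ of tokens.

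\defn{Strength} The strength $S(x)$ is the maximum of $0$ and the numbers
\begin{equation}\label{eq:S}
\frac1M\Big[(|A|-m)\frac yL-\sum_{a\in A}(x_a-y)^2\Big],
\end{equation}
taken over all $A\subseteq D$ with $m<|A|\le N-m$ and all real $y\le L$. It can be computed in polynomial time, because $A$ may be taken to be consecutive in sorted order. If $k$ tokens are at level $L$, then
\begin{equation}\label{eq:SG}
G(k)\le S(x)\le G(|D|).
\end{equation}
For the lower bound, take $y=L$ and as many of those tokens as are allowed. For the upper bound, note that the bracket is at most $|A|-m$.

\defn{Score} Let $\psi(z)$ be $z/6$ truncated to $[-\frac12,\frac12]$. The score of $a\in D$ is
\[
r_a(x)=\frac12+\frac1N\sum_{a'\in D}\psi(x_{a'}-x_a)\in[0,1].
\]

A ballot of $\B_1$ is either a plain ballot $\omega\in\Omega\cup\{\Abs\}$, or a \emph{hedged} ballot $(\omega,z)$ consisting of a proper outcome and a level. The fee is paid as in $\mathcal A_0$. The oracle then proceeds as follows.
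\begin{enumerate}
\item For each proper $\omega$, let $D_\omega$ be the set of tokens whose ballot is not plain $\omega$. Give $a\in D_\omega$ the level $x^\omega_a=z$ if its ballot is $(\omega,z)$, and the level $L$ otherwise.
\item Output each proper $\omega$ with probability $1-S(x^\omega)$. Output \Inv{} with the remaining probability.
\item Put each token with plain ballot $\omega$ in $C_\omega$. Put each token $a$ with ballot $(\omega,z)$ in $C_\omega$ with probability $\eta\,r_a(x^\omega)$, and in $C_{\Abs}$ otherwise.
\end{enumerate}
If $n_\omega$ ballots name a proper outcome $\omega$, plain or hedged, then \eqref{eq:G} and \eqref{eq:SG} show that $\omega$ has probability at most $G(n_\omega)$. These numbers sum to at most one, so step 2 is well defined.

\section{Analysis of $\B_1$}

\subsection{Incentive Compatibility}

We begin with a property that holds for every query.
\begin{quote}
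$(\ast)$ Honest tokens always stay in the pool, and any other token stays with probability at most $\eta$. If $k$ ballots are not honest, the output is false with probability at most $G(k)$.
\end{quote}
For a valid query the probability in question is $S(x^\theta)\le G(k)$. For an invalid query it is at most $\sum_\omega G(n_\omega)\le G(k)$, summed over proper $\omega$. Since $G(m)=0$, honest play is a strict Nash equilibrium for all stakes, provided that nobody owns more than $m$ tokens. Our main theorem rules out the other equilibria, including approximate ones that often lie.

\begin{theorem}\label{th:main}
Suppose that the query is valid, that each reporter owns at most $m$ tokens, and that the stakes are uniform and bounded by $J$, where $c\le J\le cL$. Then every distribution $\mu$ over ballot profiles of $\B_1$ satisfies
\[
\Pr_\mu[\text{\rm false output}]\le\frac{J}{c^2}\,\Reg(\mu),
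\]
and honest play is the only correlated equilibrium.
\end{theorem}
\begin{proof} See appendix. \end{proof}

The oracle does not use $J$, so one choice of $L$ gives this bound for every $J$ in the range. A ballot occupies $3\log_2L+\log_2|\Omega|+O(1)$ bits.

\medskip\noindent\textbf{Example.} Take $m=N/4$, $\eta=1/4$ and $L=2^{40}$. Then $c\ge V/768$, and a level fits in 121 bits. If nobody owns more than a quarter of the pool, Theorem~\ref{th:main} applies even when each reporter would gain $10^9\,V$ from a lie.

\subsection{Optimality}

The guarantee of Theorem~\ref{th:main} weakens in proportion to $J$. This is unavoidable, however long the ballots are.

\begin{theorem}\label{th:lower}
Consider a finite token oracle in which some ballot profile returns a false outcome with certainty. Let the ownership of tokens be arbitrary, and let every reporter have the uniform stake $J>0$. For every $0<\epsilon<1$ there is a distribution $\mu$ with
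\[
\Pr_\mu[\text{\rm false output}]\ge1-\epsilon
\qquad\text{and}\qquad
\Reg(\mu)\le\frac{V^2}{\epsilon J}.
\]
\end{theorem}
\begin{proof} See appendix. \end{proof}

The hypothesis holds for any oracle that is always correct under honest play, since the reporters can all cast the plain ballot for one false outcome. Every such oracle thus admits play that lies at least half of the time with regret at most $2V^2/J$. In the setting of Theorem~\ref{th:main}, all such play has regret at least $c^2/(2J)$. For fixed $\alpha$ and $\eta$, these bounds differ by a factor independent of $N$, $J$, $\Omega$ and the number of reporters.

\subsection{The Querier and Individual Rationality}\label{sec:querier}

In~\cite{WP} the querier pays a fee $\phi$, gains $b>0$ from a true output, and loses $I$ from a false one. Her choice of cell does not affect these amounts, so keeping $C_\theta$ is a best response here too. Under honest play the reporters collect the fee and lose nothing, and she receives $b-\phi$. The oracle is therefore individually rational when $b>\phi$.

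A small change makes her preference strict. Let her seal her choice of an outcome's cell together with the ballots, and let that outcome replace the output with a small probability $\rho>0$. Choosing $C_\theta$ then beats every other choice by $\rho(b+I)$, so it is strictly dominant. Given that choice, the reporters face the original game with stakes multiplied by $1-\rho$. Under the hypotheses of Theorem~\ref{th:main}, the whole stage game therefore has one correlated equilibrium. This gives the variant requested in~\cite{WP}, at the price of trusting the querier with probability $\rho$.

\subsection{Weaknesses}

A liar who hedges in $\B_1$ may turn one false outcome into another, namely \Inv. With uniform stakes she does not care. A bettor may care a good deal, since a refund is worth less than a win. The next oracle addresses this.

Other limits apply to both oracles. The uniqueness results concern a single stage game and the holdings at the time of the vote. An attacker who buys or bribes more than $m$ tokens is deterred only by the thresholds of Section~\ref{sec:coop}. Idle reporters contribute to $\Reg(\mu)$ like anyone else. We do not analyze the dispute rounds of~\cite{WP}.

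\section{An Oracle with Two Ladders, $\B_2$}

\subsection{Construction}

For each proper $\omega$, the oracle asks the \emph{question} of whether $\omega$ occurred. A token's \emph{position} on a question is a level on the yes ladder or on the no ladder. A position is \emph{firm} if its level is $L$, and \emph{soft} otherwise. A ballot consists of a \emph{claim} $\kappa\in\Omega\cup\{\Abs\}$ and a position on each question. At most one of these positions may differ from firm no. The plain ballot for $\omega$ claims $\omega$, is firm yes on $\omega$ if $\omega$ is proper, and is firm no elsewhere.

Fix a question $\omega$, and let $s_{\rm yes}$ and $s_{\rm no}$ be the strengths of the levels on its two ladders. By \eqref{eq:G} and \eqref{eq:SG}, $s_{\rm yes}\le1-s_{\rm no}$. The oracle outputs $\omega$ with probability
\[
P_\omega=\operatorname{median}\big\{s_{\rm yes},\ G(\#\text{firm yes}+\#\text{soft no}),\ 1-s_{\rm no}\big\},
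\]
and it outputs \Inv{} with the remaining probability. Informally, a soft position counts for its own side when it is bunched with others, and for the opposite side otherwise. If $n_\omega$ positions differ from firm no, then
\begin{equation}\label{eq:P}
G(\#\text{firm yes})\le s_{\rm yes}\le P_\omega\le1-s_{\rm no}\le G(n_\omega).
\end{equation}
Since $\sum_\omega n_\omega\le N$, the probabilities $P_\omega$ sum to at most one.

A token goes to $C_\kappa$ if its ballot is plain or $\kappa=\Abs$. For any other token $a$, its \emph{active question} is the one on which it is not firm no. If there is no such question, then $\kappa$ is proper, and the active question is $\kappa$. Let $z$ be the token's level on its active question, let $r_a$ be its score among all tokens on the same ladder of that question, and put $\ell=(z+2)/(L+2)$. Define
\[
W_a=\begin{cases}
1+\ell&\text{if that ladder gives the answer implied by }\kappa,\\
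4-\ell+r_a&\text{otherwise.}
\end{cases}
\]
The token goes to $C_\kappa$ with probability $\eta(5+W_a)/10$ if its active question is $\kappa$, and with probability $\eta W_a/10$ if not. Otherwise it goes to $C_{\Abs}$.

\subsection{Analysis}

Property $(\ast)$ holds for $\B_2$ by \eqref{eq:G}, \eqref{eq:P} and $W_a\le5$. A ballot occupies $O(\log L+\log|\Omega|)$ bits.

\begin{theorem}\label{th:general}
Suppose that each reporter owns at most $m$ tokens and that the stakes are bounded by $cL/5$. The stakes need not be uniform and the query need not be valid. Then every distribution $\mu$ over ballot profiles of $\B_2$ satisfies
\[
\Pr_\mu[\text{\rm some ballot is not honest}]\le|\Omega|\Big(\frac{22N^3L^5}{\eta}\Big)^{7}\,\frac{\Reg(\mu)}{v},
\]
and honest play is the only correlated equilibrium.
\end{theorem}
\begin{proof} See appendix. \end{proof}

This bound is polynomial but far too large to be of numerical use. We do not know whether the rate of Theorem~\ref{th:main} can be attained for arbitrary stakes.

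\section{Incentive Compatibility in the Cooperative Model}\label{sec:coop}

\subsection{Coalitions in $\B_1$ and $\B_2$}

We now allow binding agreements and transfers, and we place no limit on holdings.

\begin{theorem}\label{th:coop}
The following hold for both $\B_1$ and $\B_2$.
\begin{enumerate}
\item[(a)] If $I<(1-\eta)(N-m)v$, then any coalition of reporters that departs from honest play strictly lowers its total payoff.
\item[(b)] If the query is valid, the stakes are uniform and $I_j<(1-\eta)(N-2m)v$, then casting only honest ballots is strictly dominant for $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose the coalition casts $k\ge1$ dishonest ballots. By $(\ast)$ and \eqref{eq:G}, it loses at least $k(1-\eta)v$ in tokens and gains at most $kI/(N-m)$ from the output.

(b) Suppose $j$ casts $k\ge1$ dishonest ballots. Making them all honest gains her at least $k(1-\eta)v$ in tokens. Changing one ballot changes each strength by at most $1/M$, by Lemma~\ref{lem:S}(i) in the appendix. It also changes the middle term of $P_\theta$ by at most $1/M$. Hence she loses at most $kI_j/M$ from the output.
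\end{proof}

Since $N-m>N/2$, the condition in (a) is weaker than $I<V/2$ when $\eta$ is small enough. In the example it reads $I<9V/16$. Adding the querier does not help a coalition, because a lie costs her more than the reporters gain.

The non-cooperative analysis in~\cite{WP} shares $I$ pro rata among the liars. Under that convention a dishonest token expects at most $IG(k)/k\le I/(N-m)$, so the condition in (a) makes honesty strictly dominant. When $m=0$, parts (a) and (b) can already be obtained from a random dictatorship~\cite{Gibbard} of the tokens. What matters here is that they coexist with Theorems~\ref{th:main} and~\ref{th:general}.

\subsection{Optimality of the Thresholds}

\begin{theorem}\label{th:tight}
Let $\Omega$ have at least two proper outcomes, let $0\le m\le N$ and $H>2mv$, and put $\xi=mv/H$. Suppose that on every valid query a finite token oracle returns the true outcome with certainty under honest play. Suppose also that honest play on a valid query is a Nash equilibrium whenever all holdings are at most $m$ and the stakes are uniform and bounded by $H$. Then $m<N/2$, and on a valid query:
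\begin{enumerate}
\item[(a)] a coalition with $N-m$ tokens profits from a lie if its uniform stakes total more than $(N-m)v/(1-\xi)$;
\item[(b)] there is a token whose owner, if she owns no other and has a uniform stake above $(N-2m)v/(1-2\xi)$, does not find honesty dominant.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a proper $\omega\ne\theta$ and any order of the tokens. Let $f(k)$ be the probability that the output differs from $\theta$ when the first $k$ tokens cast plain $\omega$ and the rest cast plain $\theta$.

For $k\le m$, a sole owner of the first $k$ tokens with stake $H$ must not gain from this profile. Hence $Hf(k)\le mv$, that is, $f(k)\le\xi$. The same argument, with $\omega$ as the true outcome, gives $f(k)\ge1-\xi$ for $k\ge N-m$. As $\xi<1/2$, we get $m<N-m$.

The owners of the first $N-m$ tokens can obtain a false output with probability at least $1-\xi$ at a cost of at most $(N-m)v$. This proves (a). Also, $f(k+1)-f(k)\ge(1-2\xi)/(N-2m)$ for some $k$, and the owner of token $k+1$ risks at most $v$. This proves (b).
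\end{proof}

Our oracles satisfy the hypothesis for every $H$. Among such oracles, the thresholds of Theorem~\ref{th:coop} are therefore optimal up to the factor $1-\eta$. The case $m=0$ shows that no finite token oracle resists all coalitions once $I>V$.

\section{Conclusion}

For finite token oracles, the parasite problem depends on what reporters can agree to do. Against arbitrary coalitions it is unavoidable, and the limiting threshold is $V$. Against individual reporters with holdings bounded away from one half, honesty can be made the only equilibrium for any prescribed bound $J$ on the stakes, with ballots of logarithmic length. For valid queries and uniform stakes with $J\ge V$, the incentive to abandon a lie that an oracle can guarantee is of order exactly $V^2/J$.

\appendix
\section{Calculations}

To bound regret from below, we assign one deviation to each reporter. At a given profile, the \emph{total gain} is the sum of what the reporters would gain by each deviating alone. Its expectation under $\mu$ is at most $\Reg(\mu)$.

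\subsection{Strength and Score}

Whenever $S(x)>0$, fix a maximizer $(A,y)$ of \eqref{eq:S}, and let $\bar x$ be the mean level in $A$. Put
\[
A_j=A\cap R_j,\qquad e_j=\sum_{a\in A_j}(x_a-\bar x),\qquad q_j=\frac{|A_j|\,(|A|-|A_j|)}{|A|}.
\]
If all holdings are at most $m$, then
\begin{equation}\label{eq:sums}
\sum_je_j=0,\qquad\sum_jq_j\ge|A|-m\ge M\,S(x).
\end{equation}

\begin{lemma}\label{lem:S}
(i) Deleting one token from $D$ lowers $S$ by an amount in $[0,1/M]$.

(ii) If $S(x)>0$, then $y>0$, $y\ge\bar x$, and $|x_a-y|\le1$ for all $a\in A$. In particular, $x_a>-1$ on $A$.

(iii) Let $S(x)>0$, $|A_j|\le m$ and $\delta\ge0$. Let $x'$ be any assignment of levels that equals $x-\delta$ on $A_j$ and $x$ on $A\setminus A_j$. Then
\[
M\big(S(x')-S(x)\big)\ge2\delta e_j-q_j(\delta^2+\delta/L).
\]
\end{lemma}
\begin{proof}
(i) Deletion cannot raise $S$, and it can lower $S$ only if $S>0$ and the token lies in $A$. If $|A|=m+1$, then $S\le1/M$. Otherwise we may remove the token from $A$, which lowers the bracket in \eqref{eq:S} by at most $y/L\le1$.

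(ii) The bracket is positive, so $y>0$. It is strictly increasing in $y$ up to $\bar x\le L$, so $y\ge\bar x$. Suppose $(x_a-y)^2>1$ for some $a\in A$. If $|A|=m+1$, the bracket is negative. Otherwise removing $a$ increases it. Both are impossible.

(iii) Put $\lambda=|A_j|/|A|$, and evaluate the bracket for $x'$ at $A$ and $y'=y-\lambda\delta$. Since $x'_a-y'=(x_a-y)-\delta(\mathbf 1_{a\in A_j}-\lambda)$,
\[
\sum_{a\in A}(x'_a-y')^2=\sum_{a\in A}(x_a-y)^2-2\delta e_j+\delta^2q_j.
\]
The first term of the bracket falls by $(|A|-m)\lambda\delta/L$, which is at most $q_j\delta/L$.
\end{proof}

For $a\in R_j\cap D$, define its \emph{outside score} like $r_a$, but summing only over $a'\in D\setminus R_j$.

\begin{lemma}\label{lem:r}
The scores of the tokens in $R_j\cap D$ have the same sum as their outside scores. An outside score lies in $[0,1]$, does not depend on $j$'s other tokens, and does not fall when the token's level is lowered. If $S(x)>0$ and the tokens of $A_j$ are lowered by $\delta\le1$, then their outside scores rise in total by at least $\delta(m+1)q_j/(6N)$.
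\end{lemma}
\begin{proof}
Comparisons between two of $j$'s tokens cancel because $\psi$ is odd. The next statements follow from the definition, as $\psi$ is nondecreasing. For $a\in A_j$ and $a'\in A\setminus A_j$, Lemma~\ref{lem:S}(ii) gives $|x_{a'}-x_a|\le2$. So $\psi(x_{a'}-x_a)$ rises by exactly $\delta/6$. There are $|A|q_j\ge(m+1)q_j$ such pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Write $D=D_\theta$ and $x=x^\theta$. The output is false with probability $S=S(x)$. We assign the following deviations.
\begin{itemize}
\item If $I_j<c$, reporter $j$ makes all her ballots honest.
\item If $I_j\ge c$, let $\delta_j$ be $c/I_j$ rounded up to a multiple of $u$. Since $1/L\le c/I_j\le1$, we have $\delta_j\le1$ and $c\le I_j\delta_j\le2c$. With probability $c/(I_j\delta_j)$, she replaces the ballot of every $a\in R_j\cap D$ by $(\theta,\max\{x_a-\delta_j,-2\})$. Otherwise she changes nothing.
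\end{itemize}
Fix a profile, and let $\Gamma_j$ be her expected gain. The second deviation leaves $D$ unchanged. Before it, the expected number of her tokens in $D$ that stay in the pool is at most $\eta$ times the sum of their scores. After it, this number equals $\eta$ times the sum of their new scores. Thus Lemma~\ref{lem:r} bounds her gain in tokens from below.

\underline{Case 1:} $S=0$. The probability of a false output cannot fall, and neither deviation loses token value. So $\Gamma_j\ge0$ for all $j$.

\underline{Case 2:} $S>0$. We claim that every reporter satisfies
\begin{equation}\label{eq:claim}
M\Gamma_j\ge2ce_j+\frac{c^2}{J}q_j.
\end{equation}
Suppose $I_j\ge c$. Levels in $A$ exceed $-1$, so her move lowers all of $A_j$ by exactly $\delta_j$. By Lemma~\ref{lem:r} it earns at least $\eta v\delta_j(m+1)q_j/(6N)=4c\delta_jq_j/M$ in tokens. With Lemma~\ref{lem:S}(iii), this gives
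\begin{align*}
M\Gamma_j&\ge\frac{c}{I_j\delta_j}\Big[4c\delta_jq_j+I_j\big(2\delta_je_j-q_j\delta_j^2-q_j\delta_j/L\big)\Big]\\
&=2ce_j+\frac{cq_j}{I_j}\Big(4c-I_j\delta_j-\frac{I_j}{L}\Big).
\end{align*}
The last parenthesis is at least $4c-2c-c=c$, which proves \eqref{eq:claim}.

Suppose instead that $I_j<c$. We have $(1-\eta)vM\ge\eta vM\ge24c$, so Lemma~\ref{lem:S}(i) gives
\[
M\Gamma_j\ge|R_j\cap D|\,\big((1-\eta)vM-c\big)\ge23c\,|A_j|.
\]
The right side of \eqref{eq:claim} is at most $5c|A_j|$, because $e_j\le2|A_j|$, $q_j\le|A_j|$ and $c\le J$. This proves the claim.

Now sum \eqref{eq:claim} over $j$. By \eqref{eq:sums}, the terms $2ce_j$ cancel and $\sum_j\Gamma_j\ge c^2S/J$. The same inequality holds in Case 1. Taking expectations gives the stated bound.

In a correlated equilibrium, therefore, $S=0$ almost surely. A reporter who makes all her ballots honest then leaves $S$ at zero, and she gains at least $(1-\eta)v$ for each ballot she changes. So all ballots are honest almost surely. Honest play is an equilibrium by $(\ast)$. \qed

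\subsection{Proof of Theorem~\ref{th:lower}}

We treat deviations as Markov chains, following the duality proofs that correlated equilibria exist~\cite{HS,NM}. Those proofs use stationary distributions. We start the chains at a lie and stop them early.

Up to a constant, $U_j=Jg+w_j$, where $g$ is the probability of a false output and $0\le w_j\le v|R_j|$. A deviation for $j$ is a stochastic matrix $K_j$ on her finite set of actions. For a function $f$ of the profile, let $\Delta_jf$ be its expected change when $K_j$ is applied. For $\beta>0$, define
\[
\Phi(\mu,K)=\sum_j\mathbb E_\mu[\Delta_jU_j]+\beta J\,\mathbb E_\mu[1-g].
\]
We show that for every $K=(K_j)$ there is a $\mu$ with $\Phi(\mu,K)\le V\sqrt\beta$.

Start at a profile with $g=1$. Let each reporter independently apply $K_j$ at the times of a Poisson process of rate one. Let $\mu_t$ be the law of the profile at time $t$, and put $\mu=\int_0^\infty\beta e^{-\beta t}\mu_t\,dt$. We have $\frac{d}{dt}\mathbb E_{\mu_t}[g]=\sum_j\mathbb E_{\mu_t}[\Delta_jg]$. Integration by parts gives
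\[
\sum_j\mathbb E_\mu[\Delta_jg]=-\beta\,\mathbb E_\mu[1-g].
\]
The terms containing $J$ cancel, so $\Phi(\mu,K)=\sum_j\mathbb E_\mu[\Delta_jw_j]$.

Fix $j$ and $t>0$. Let $\varphi(k)\in[0,v|R_j|]$ be the expectation of $w_j$ when $j$ has taken exactly $k$ steps and the others have run for time $t$. Let $\Pi$ be Poisson with mean $t$. By independence,
\[
\mathbb E_{\mu_t}[\Delta_jw_j]=\mathbb E[\varphi(\Pi+1)-\varphi(\Pi)]
=\mathbb E\Big[\varphi(\Pi)\Big(\frac\Pi t-1\Big)\Big]\le\frac{v|R_j|}{2\sqrt t}.
\]
For the last step, $\Pi/t-1$ has mean zero and variance $1/t$, so its positive part has mean at most $1/(2\sqrt t)$. Summing over $j$ and integrating over $t$ yields $\Phi(\mu,K)\le V\sqrt{\pi\beta}/2\le V\sqrt\beta$.

The function $\Phi$ is affine in each of $\mu$ and $K$, and both range over compact convex sets. By the minimax theorem, a single $\mu$ works for all $K$. For this $\mu$,
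\[
\Reg(\mu)+\beta J\,\mathbb E_\mu[1-g]\le V\sqrt\beta.
\]
Both terms are nonnegative. Taking $\sqrt\beta=V/(\epsilon J)$ gives both conclusions. \qed

\subsection{Proof of Theorem~\ref{th:general}}

Put $\gamma=\eta v/10$, $J=cL/5$, $\varepsilon=\Reg(\mu)/v$ and $Z=22N^3L^5/\eta$. One unit of $W_a$ is worth $\gamma$ to the owner of a token that claims $\theta$. Since $c\le\eta vM/24$, we have $J\le\gamma ML/12$.

We exclude unwanted ballots in steps. Let $B$ be the event excluded so far, with $\Pr[B]\le Y\varepsilon$ for some $Y\ge1$. To exclude a further event $E$, we give deviations whose total gain is nonnegative outside $B$, and at least $\gamma/(NL^4)$ on $E\setminus B$. The total gain is always at least $-(NJ+V)\ge-11N^2L\gamma/\eta$. Hence
\[
\Reg(\mu)\ge\frac{\gamma}{NL^4}\Pr[E\setminus B]-\frac{11N^2L\gamma}{\eta}\Pr[B],
\]
which rearranges to give
\begin{equation}\label{eq:step}
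\Pr[E\cup B]\le ZY\varepsilon.
\end{equation}
Every excluded event says that some reporter has a ballot of a specified kind. A reporter whose own ballots already put the profile in $B$ does not deviate.

\medskip\noindent\textbf{Step 0.} Every reporter changes all her claims to $\theta$. This affects no position, and it gains at least $\gamma$ per changed claim. We exclude the event that some claim differs from $\theta$.

\medskip
We next apply Steps 1--3 below to each false question separately. If $\theta$ is proper, we then apply them to the question $\theta$, having excluded every position other than firm no on the false questions. This order makes all the moves legal.

Fix the question under treatment. Call its ladders \emph{right} and \emph{wrong} according to the true answer, and call the firm right position \emph{home}. Outside $B$, every token away from home claims $\theta$ and has this question as its active question. Moves on this question do not affect scores on other questions. By Lemma~\ref{lem:r}, we may therefore compute a reporter's gain token by token, using outside scores on the wrong ladder.

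We have $W_a\in[1,2]$ on the right ladder and $W_a\in[3,5]$ on the wrong one. Moving a token home gains at least $\gamma$. Indeed, either its ballot becomes honest, or its active question changes to $\theta$ and its expected retained value rises from at most $5\gamma$ to at least $6\gamma$.

Let $F$ be the probability of the wrong answer, that is, $P_\omega$ for a false question $\omega$ and $1-P_\theta$ for the question $\theta$. In both cases \eqref{eq:G} gives
\[
F=\min\big\{\max\{s_{\rm wrong},d\},\,1-s_{\rm right}\big\},\qquad
d=G(\#\text{firm wrong}+\#\text{soft right}),
\]
and $F\ge s_{\rm wrong}$. The expected benefit of $j$ is $I_j(\Inv)+\sum_\omega(I_j(\omega)-I_j(\Inv))P_\omega$. Positions on this question thus affect it only through a term $t_jF$, where $t_j$ is a constant with $|t_j|\le J$. Call $j$ \emph{hostile} if $t_j>\gamma/2$, \emph{friendly} if $t_j<-\gamma/2$, and \emph{neutral} otherwise.

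\medskip\noindent\textbf{Step 1.} The reporters deviate as follows.
\begin{itemize}
\item A neutral reporter moves all her tokens home. She loses at most $\gamma/2$ from the output.
\item A friendly reporter moves her tokens on the wrong ladder home. None of $s_{\rm wrong}$, $d$ and $1-s_{\rm right}$ rises, so $F$ does not rise.
\item A hostile reporter moves her soft right tokens to the firm wrong position. None of those three quantities falls, so $F$ does not fall.
\end{itemize}
Each moved token gains at least $\gamma$, so each reporter who moves gains at least $\gamma/2$. We exclude the event that anyone moves. From now on, all tokens on the wrong ladder have hostile owners, and all soft right tokens have friendly owners.

\medskip
In the next two steps, a reporter who is asked to move does so with probability $\gamma/(2|t_j|)\ge6/(ML)$. A change of level by $u$ changes $\ell$ by $u/(L+2)\ge1/(2L^3)$. Each token that is asked to move will thus earn at least $3\gamma/(ML^4)$ in expectation, through $\ell$ or by reaching home. We call this its \emph{basic gain}.

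\medskip\noindent\textbf{Step 2.} Each friendly reporter is asked to raise all her soft right tokens by $u$. Let $k$ be the total number of soft right tokens. The move preserves $s_{\rm wrong}$ and does not raise $d$. So $F$ cannot rise unless $F=1-s_{\rm right}$ and $s_{\rm right}>0$.

In that case let $(A,y)$ be the maximizer for the right ladder, and let $A'_j$ be the soft tokens of $j$ in $A$. Evaluating \eqref{eq:S} at the same $(A,y)$ shows that her move lowers $F$ by at least
\[
\frac1M\Big(2u\sum_{a\in A'_j}(y-x_a)-u^2|A'_j|\Big).
\]
This quantity enters her expected gain with the weight $\gamma/2$, which is the same for every friendly reporter. The linear terms have a nonnegative sum, because $\sum_{a\in A}(y-x_a)\ge0$ by Lemma~\ref{lem:S}(ii), and the omitted tokens are at level $L\ge y$. The total loss from the output is therefore at most $k\gamma/(2ML^4)$.

Adding the basic gains, the total gain is at least $k\gamma/(ML^4)$ in every case. We exclude the event that $k\ge1$.

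\medskip\noindent\textbf{Step 3.} There are now no soft right tokens, so $d\le s_{\rm wrong}$ by \eqref{eq:SG}, and $F=s_{\rm wrong}$. Since $F\ge s_{\rm wrong}$ after any move, the change in $F$ is at least the change in $s_{\rm wrong}$. Each hostile reporter is asked to lower all her tokens on the wrong ladder by $u$, except that tokens at level $-2$ go home.

If $s_{\rm wrong}=0$, she loses nothing from the output. Otherwise, Lemmas~\ref{lem:S}(iii) and~\ref{lem:r} show that her move earns, beyond the basic gains, at least
\[
\frac{t_j}{M}\big(2ue_j-q_j(u^2+u/L)\big)+\frac{\gamma u(m+1)q_j}{6N}
\ge\frac{2t_jue_j}{M}+\frac{uq_j}{M}\Big(\frac{2c}{5}-\frac{2J}{L}\Big)
=\frac{2t_jue_j}{M}.
\]
After multiplication by the probability $\gamma/(2t_j)$, these terms sum to zero, since every token of $A$ has a hostile owner. The basic gains remain. We exclude the event that the wrong ladder is occupied, which leaves every token at home.

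\medskip
By \eqref{eq:step}, Step 0 and the three steps for one false question exclude probability at most $Z^4\varepsilon$. Step 0 and all the false questions together exclude at most $|\Omega|Z^4\varepsilon$. The three steps for $\theta$, if it is proper, bring this to at most $|\Omega|Z^7\varepsilon$. Outside the excluded event, every token claims $\theta$ and is at home on every question, so every ballot is honest. This proves the bound. Taking $\Reg(\mu)=0$ gives uniqueness, and honest play is an equilibrium by $(\ast)$. \qed

\end{document}
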